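# On the Exact Communication Overhead of a Given Data Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data-set is reshuffled among workers with no excess storage, the master node broadcasts enough information for each worker to recover its new batch. Attia and Tandon determined the worst-case overhead using a lower bound indexed by permutations of the workers. We ask which pattern of leftovers can prevent a given shuffle from attaining this bound, and what the overhead is when that happens.

We show that the bound is attained whenever the leftover graph has no $K_{3,3,1}$ minor. Earlier results excluded all seven graphs of the Petersen family, and our class is the largest possible minor-closed one. We also prove a new information theoretic lower bound, and use it to determine the optimal overhead of every shuffle among at most seven workers. Seven is the first number of workers for which the permutation bound can be loose.

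## I. Introduction

Distributed learning algorithms commonly repartition their data between epochs. Each worker still holds its old batch, so coded broadcasts can reduce the cost of delivering the new ones [2].

Attia and Tandon [1] described a shuffle by a matrix counting the points that move between each pair of workers. After points moving in opposite directions have been paired, the remaining points are called *leftovers*. They gave a scheme for delivering the leftovers and a permutation lower bound, which meet for the worst shuffle. The master, however, knows which shuffle it must perform, so it is natural to ask for the optimal overhead of that particular shuffle.

***Main Contributions:***

- We prove that the permutation bound is exact, for any number of workers, if the leftover graph has no $K_{3,3,1}$ minor. No larger minor-closed class has this property.
- For this purpose we prove a structure theorem. With at most three exceptions, every 4-connected graph with a minor in the Petersen family has a $K_{3,3,1}$ minor.
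- We give a second lower bound, valid for all codes. The two bounds together equal the optimal overhead of every shuffle among seven workers.

***Related work:*** Elmahdy and Mohajer [3] solved every shuffle with one file per worker, also allowing uncoded excess storage. For larger batches their optimality result concerns the worst case.

The permutation bound is the acyclic bound of index coding [4]. Yu and Neely [5] related it to fractional cycle codes by linear programming duality, and proved equality for planar instances. The closest results are those of Dau, Skachek and Chee [8] and of Mareedu and Krishnan [9]. They use Seymour's circuit packing theorem [6] to obtain equality when all seven Petersen family minors are excluded. That theorem is also our base case.

Theorem 1 below is an analogue, for balanced digraphs, of the theorem of Barahona, Fonlupt and Mahjoub on digraphs with no $K_{3,3}$ minor [10]. Our structure theorem is an analogue of Hall's theorem on $K_5$ and $K_{3,3}$ [17].

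For $K$ workers, our linear program is equivalent to the triangle relaxation of the linear ordering polytope on $K-1$ elements. The case $K\le6$ therefore also follows from Dridi's theorem [11]. The fractional extreme points of this relaxation are well studied (see [12]), and we claim no novelty for the list derived in Section VII. Example 1 is the 3-fence of [13] with one balancing vertex added. Our converse uses Shearer's inequality [14]. Entropy bounds exceeding the acyclic bound were found for other index coding problems in [15].

## II. System Model

We use the model of [1]. A master holds $N$ independent uniform data points of $d$ bits each. Worker $i\in\{1,\dots,K\}$ stores a batch $A_i^t$ and needs a batch $A_i^{t+1}$. At each time the batches partition the data into equal parts. The master broadcasts a function $X$ of the data such that
$$H(A_i^{t+1}\mid A_i^t,X)=0\quad\text{for all } i. \tag{1}$$
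The rate is $R=H(X)/d$.

Let $M_{ij}=A_i^t\cap A_j^{t+1}$. The shuffle matrix has entries $S_{ij}=|M_{ij}|$, and $|S|=\sum_{i\ne j}S_{ij}$ is the number of points that move. The optimal overhead $R^*(S)$ is the infimum of $R$ over all schemes and all $d$. In particular, points may be divided into pieces. The *permutation bound* [1, Theorem 2] is
$$R^*(S)\ \ge\ L(S):=\max_\sigma\sum_{i<j}S_{\sigma_i\sigma_j}, \tag{2}$$
where $\sigma$ ranges over the orders of the workers.

Suppose that one piece must move along each arc of a directed cycle $C$ of workers. Broadcasting $|C|-1$ sums of consecutive pieces lets every worker on $C$ recover all of them. A *cycle scheme* combines such transmissions.

Let $\nu^*(S)$ be the largest total weight of a fractional packing of directed cycles of length at least two, with arc capacities $S_{ij}$. Some optimal packing is rational, so
$$R^*(S)\ \le\ U(S):=|S|-\nu^*(S). \tag{3}$$

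## III. Properties of the Leftover Flow

**Definition 1 (Leftover Flow and Leftover Graph).** The leftover matrix of [1] is $\Omega_{ij}=S_{ij}-\min(S_{ij},S_{ji})$. The *leftover flow* is $F=\Omega-\Omega^T=S-S^T$. The *leftover graph* is the simple graph joining $i$ and $j$ whenever $F_{ij}\ne0$.

A *circulation* on a graph $G$ is a real antisymmetric matrix with zero row sums, supported on the edges of $G$. Circulations form a vector space $\mathcal Z(G)$, and the leftover flow is one of them. We identify an oriented cycle of length at least three with its unit circulation. Define
$$\langle\sigma,F\rangle=\sum_{i<j}F_{\sigma_i\sigma_j},\qquad \alpha(F)=\max_\sigma\langle\sigma,F\rangle,$$
$$\beta(F)=\min\Big\{\sum_C\lambda_C(|C|-2):\ F=\sum_C\lambda_CC,\ \lambda_C\ge0\Big\},$$
where $C$ ranges over the oriented cycles of the complete graph. The value $\langle\sigma,C\rangle$ is $|C|$ minus twice the number of backward arcs of $C$. Hence $\alpha\le\beta$.

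**Claim 1.** *We have $L(S)=\frac12(|S|+\alpha(F))$ and $U(S)=\frac12(|S|+\beta(F))$. For $F\in\mathcal Z(G)$, the cycles of $G$ suffice in the definition of $\beta(F)$.*

*Proof.* The first identity is immediate. Call a nonnegative matrix balanced if each row sum equals the corresponding column sum. For rational balanced $S$, put $\gamma(S)=|S|-2\nu^*(S)$.

Adding a rational $\epsilon>0$ to both $S_{ij}$ and $S_{ji}$ raises $\nu^*$ by at least $\epsilon$. To see that it rises by no more, clear denominators, so that an optimal packing becomes a family of arc-disjoint cycles in a multigraph. Delete the new arcs one opposite pair at a time. If a pair lies on two different cycles, their remaining arcs form a nonempty balanced digraph, which contains a cycle. Each deletion thus loses at most one cycle.

It follows that $\gamma(S)$ depends only on $F$. An optimal packing for $\Omega$ uses all its capacity, since the unused part is balanced. It therefore represents $F$ by cycles of $G$ at cost $\gamma(\Omega)$. Conversely, superposing the directed cycles of any rational representation of $F$ gives a balanced matrix $S'$ with leftover flow $F$, and $\gamma(S')$ is at most the cost of that representation. Thus $\beta(F)=\gamma(S)$. The last assertion extends to real $F$ by continuity. ∎

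**Definition 2 (Exactness).** A circulation $F$ is *exact* if $\alpha(F)=\beta(F)$. A graph is exact if every circulation on it is exact.

**Remark 1 (Common Orders).** Since row sums vanish, moving the first worker to the last position preserves $\langle\sigma,F\rangle$. We may therefore treat orders as cyclic. Since $\beta$ is subadditive, a sum of exact circulations with a common optimal order is exact.

**Definition 3 (Dual Polytope).** Let $P(G)$ be the polytope of linear functionals $y$ on $\mathcal Z(G)$ such that
$$\omega(C):=\tfrac12\big(|C|-y(C)\big)\ \ge\ 1$$
for every oriented cycle $C$ of $G$. A cycle is *tight* if $\omega(C)=1$. We call $y$ *integral* if every $\omega(C)$ is an integer.

Claim 1 and linear programming duality give
$$\beta(F)=\max_{y\in P(G)}y(F)\qquad\text{for }F\in\mathcal Z(G). \tag{4}$$
In particular, restriction maps $P(G)$ onto $P(G-e)$, because the image and $P(G-e)$ have the same support function.

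**Claim 2.** *The integral points of $P(G)$ are the functionals $\langle\sigma,\cdot\rangle$. Hence $G$ is exact if and only if all extreme points of $P(G)$ are integral.*

*Proof.* Every order gives an integral point. Conversely, let $y$ be integral. Choose integer arc lengths with $x_{uv}+x_{vu}=1$ such that every oriented cycle $C$ has length $\omega(C)$. They can be chosen freely on a spanning forest, and the fundamental cycles determine the rest.

All directed cycles, including those of length two, have positive length. Shifting by shortest-path potentials therefore makes all $x_{uv}$ nonnegative, so they lie in $\{0,1\}$. The arcs of length zero form an acyclic orientation, and any linear extension $\sigma$ of it gives $y$. ∎

Call $(G,y)$ *critical* if $y$ is a non-integral extreme point of $P(G)$, and no restriction of $y$ to a graph $G-e$ is a non-integral extreme point of $P(G-e)$.

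**Claim 3.** *If $(G,y)$ is critical, then $G$ has an orientation $D$ such that:*

*(a) the tight cycles span $\mathcal Z(G)$;*

*(b) every tight cycle is induced in $G$ and directed in $D$;*

*(c) every edge lies on at least two tight cycles.*

*Proof.* Property (a) holds at every extreme point. Deleting a bridge does not change $P(G)$, so $G$ has no bridge, and every edge $e$ lies on a tight cycle.

That cycle and the cycles of $G-e$ generate all integer circulations. Modulo one, $\omega(C)$ equals the linear expression $\frac12(\sum_{i<j}C_{ij}-y(C))$. Thus the restriction $y'$ to $G-e$ is non-integral, and by criticality it is not extreme.

If only one tight cycle contained $e$, the others would span $\mathcal Z(G-e)$, and $y'$ would be extreme. This proves (c).

Suppose two tight cycles traverse $e$ in opposite directions. Then some combination $F$ of all the tight cycles, with positive coefficients, vanishes on $e$. By (a), $y$ is the unique maximizer of $F$ on $P(G)$. Since restriction is onto, $y'$ is its unique maximizer on $P(G-e)$, again a contradiction. The tight cycles therefore define an orientation $D$.

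Finally, a chord would split a tight cycle into two tight cycles traversing the chord in opposite directions. This proves (b). ∎

## IV. Main Results

The graph $K_{3,3,1}$ consists of $K_{3,3}$ and an apex joined to all six of its vertices.

**Theorem 1.** *If the leftover graph of $S$ has no $K_{3,3,1}$ minor, then*
$$R^*(S)=U(S)=L(S).$$

**Theorem 2.** *Let $K=2m+1$. For every labeling of the workers as $k,a_1,b_1,\dots,a_m,b_m$,*
$$R^*(S)\ \ge\ \frac{|S|}2+\frac12\sum_{i=1}^m\big(F_{a_ib_i}+F_{kb_i}\big).$$

**Theorem 3.** *If $K\le6$, then $R^*(S)=L(S)$. If $K=7$, then*
$$R^*(S)=\max\Big\{L(S),\ \ \frac{|S|}2+\frac12\max\sum_{i=1}^3\big(F_{a_ib_i}+F_{kb_i}\big)\Big\}, \tag{5}$$
*where the inner maximum is over all labelings of the workers. In both cases a cycle scheme is optimal.*

**Remark 2 (Sharpness).** Example 1 in Section VI has leftover graph $K_{3,3,1}$, with $L(S)=10$ and $R^*(S)=21/2$. Theorem 1 therefore holds for no larger minor-closed class, even if arbitrary codes are allowed. We do not claim that every graph with a $K_{3,3,1}$ minor supports such an example.

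## V. Proof of Theorem 1 (Tightness of the permutation bound)

By (2), (3) and Claim 1, it suffices to show that every graph with no $K_{3,3,1}$ minor is exact.

The *Petersen family* consists of the seven graphs obtained from $K_6$ by $\Delta Y$ and $Y\Delta$ exchanges. They are $K_6$, $K_{3,3,1}$, $K_{4,4}-e$, the Petersen graph, and the following three:

- $G_7$ is $K_{3,4}$ with a triangle added on three vertices of the larger side.
- $G_8$ is a wheel with hub $k$ and rim $1234$, together with vertices $v\sim1,3$ and $w\sim2,4$, and a vertex $u\sim v,w,k$.
- $G_9$ is a hexagon $u_0\dots u_5$ and a triangle $x_0x_1x_2$, with $x_i\sim u_i,u_{i+3}$.

We use two published theorems.

**Packing theorem** ([6], with [7]). *Suppose that a directed multigraph has equal in-degree and out-degree at every vertex, and its underlying graph has no minor in the Petersen family. Then the maximum number of arc-disjoint directed cycles equals the minimum number of arcs meeting all directed cycles.*

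For a shuffle, the latter number is $|S|-L(S)$. By scaling and continuity, every graph with no minor in the family is exact.

**Splitter theorem** [16]. *Suppose that a simple 3-connected graph $H$, other than a wheel, is a proper minor of a simple 3-connected graph $G$. Then $G$ has a minor obtained from $H$ by joining two non-adjacent vertices, or by splitting a vertex into two adjacent vertices of degree at least three.*

### A. Reduction to 4-connected graphs

**Claim 4.** *Suppose that $G$ is not exact, but all its proper minors are. Then $G$ is 4-connected. Moreover, in the orientation given by any non-exact circulation on $G$, all in-degrees and out-degrees are at least two.*

*Proof.* Let $F$ be non-exact. By minimality, $F$ is nonzero on every edge and $G$ has no isolated vertex. Write $i\to j$ when $F_{ij}>0$.

Suppose that $z$ has a single in-neighbor $a$. Then
$$F=F'+\sum_{b:\,z\to b}F_{zb}\,T_b,$$
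where $T_b$ is the oriented triangle $azb$ and $F'$ is a circulation on $G/az$. Insert $z$ immediately after $a$ in an optimal order for $F'$. The new order is optimal for every summand, so $F$ is exact by Remark 1, a contradiction. For a single out-neighbor, apply this argument to $-F$. Thus $G$ has minimum degree at least four.

Suppose that a smallest vertex cut $W$ has $|W|\le3$. Let $G_1,G_2$ be its two sides, each including $W$, with $W$ made into a clique. Both are proper minors of $G$. This is clear for $|W|\le2$. For $|W|=3$, any component of $G-W$ together with $W$ contains a cycle, since a forest with a vertex of degree at least four has at least four leaves. Three disjoint paths from $W$ to this cycle let us contract it to a triangle on $W$.

Write $F=F_1+F_2$ with $F_i\in\mathcal Z(G_i)$, correcting the imbalances along edges inside $W$. If $|W|=3$, transfer a multiple of the triangle on $W$ between $F_1$ and $F_2$, so that both cyclic orders of $W$ occur among the optimal orders for $F_1$. There are then optimal cyclic orders for $F_1$ and $F_2$ that agree on $W$. These have a common extension, so $F$ is exact, a contradiction. ∎

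### B. The 4-connected graphs with no $K_{3,3,1}$ minor

Two 4-regular graphs on ten vertices play a special role:

- $Q_1$ has vertices $h_i,t_i$ for $i\in\mathbb Z_5$, and edges $h_ih_{i+1}$, $t_it_{i+2}$, $t_ih_i$ and $t_ih_{i+1}$. Edges of the last two kinds are *spokes*.
- $Q_2$ has a *rim* cycle $01\dots7$ with chords $04,15,26,37$. A vertex $q$ is joined to the even vertices, and a vertex $r$ to the odd ones.

**Claim 5 (Structure Theorem).** *Let $G$ be 4-connected with no $K_{3,3,1}$ minor. Then $G$ has no minor in the Petersen family, or $G$ is one of $K_6,Q_1,Q_2$.*

Fix such a $G$ for this subsection. A *model* of a minor $H$ consists of disjoint connected branch sets $B_z$, $z\in V(H)$, which touch whenever the corresponding vertices are adjacent. Any model can be enlarged to cover $V(G)$. We first prove two auxiliary claims.

**Claim 6.** *Let $H$ be a minor of $G$ with at least five vertices. Let $v$ have degree three in $H$, with pairwise non-adjacent neighbors of degree at most five. Then $G$ has one of the following minors:*

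*(i) $H+vx$, for a non-neighbor $x$ of $v$;*

*(ii) the graph obtained by replacing a degree-five neighbor of $v$ with two adjacent vertices, both joined to $v$, which divide its other four neighbors equally.*

*Proof.* Choose a model covering $V(G)$ with $B_v$ as large as possible, and assume that (i) fails. All neighbors of $B_v$ then lie in three branch sets. By 4-connectivity there are at least four of them, so two lie in the same set $B_a$.

Partition $B_a$ into two connected parts, each touching $B_v$. Assign each other neighbor of $a$ to a part touching its branch set. A part assigned no neighbor could be moved into $B_v$, contrary to maximality. A part assigned just one neighbor $x$ could be moved into $B_x$, giving (i). So each part is assigned two neighbors, which gives (ii). ∎

**Claim 7.** *If $H\in\{Q_1,Q_2\}$ is a minor of $G$, then $G=H$.*

*Proof.* Adding any edge to $H$ creates a $K_{3,3,1}$ minor. The table covers all non-edges up to symmetry.

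| $H$ | New edge | Apex | First side | Second side |
|---|---|---|---|---|
| $Q_1$ | $h_2h_4$ | $\{h_0,h_1,t_0\}$ | $h_2,\ t_3,\ t_4$ | $t_1,\ \{t_2,h_3\},\ h_4$ |
| $Q_1$ | $t_2t_3$ | $\{h_0,h_1,t_0\}$ | $\{h_2,h_3\},\ t_3,\ t_4$ | $t_1,\ t_2,\ h_4$ |
| $Q_1$ | $t_2h_0$ or $t_2h_1$ | $\{h_0,h_1\}$ | $\{h_2,h_3\},\ \{t_0,t_3\},\ t_4$ | $t_1,\ t_2,\ h_4$ |
| $Q_2$ | $35$ | $\{q,0,4\}$ | $\{1,r\},\ 3,\ 6$ | $2,\ 5,\ 7$ |
| $Q_2$ | $05$ or $q5$ | $\{q,0\}$ | $\{1,r\},\ \{3,4\},\ 6$ | $2,\ 5,\ 7$ |
| $Q_2$ | $qr$ | $\{q,r\}$ | $\{0,1\},\ \{3,4\},\ 6$ | $2,\ 5,\ 7$ |

Thus no graph $H+e$ is a minor of $G$. Take a model of $H$ covering $V(G)$. We say that a subset of $B_z$ *sees* $a\ne z$ if it touches $B_a$. It can see only neighbors of $z$. Note that every vertex of $H$ lies in a triangle, and no edge lies in two.

*Step 1: $B_z$ does not contain two disjoint connected sets that each see two non-adjacent vertices.*

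Otherwise, enlarge the two sets to a partition of $B_z$ into connected parts $B',B''$. Suppose first that $B'$ sees at least three neighbors of $z$. Let $x$ be the neighbor it misses, or any vertex seen by $B''$ if it misses none. The part $B''$ sees $x$ and a non-neighbor of $x$. Moving $B''$ into $B_x$ therefore gives some $H+e$.

So $B'$ and $B''$ see complementary non-adjacent pairs. Contract them to vertices $z',z''$, contract the other branch sets, and apply Claim 6 at $z'$. This adds an edge $z'x$. If $x$ is a neighbor of $z$, the preceding paragraph applies to the new minor. If not, contracting $z'z''$ gives some $H+e$. Both outcomes are impossible.

*Step 2: There is $\rho_z\in B_z$ such that no component of $B_z-\rho_z$ sees two non-adjacent vertices.*

Let $zab$ be a triangle, and let $c,c'$ be the other neighbors of $z$. Let $J$ be the set of vertices of $B_z$ seeing $a$ or $b$, and let $J'$ be the set seeing $c$ or $c'$. All paths in this step lie in $B_z$. By Step 1 and Menger's theorem, some vertex meets every $J$–$J'$ path. Let $\rho_z$ be the last such vertex along one fixed $J$–$J'$ path.

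The only remaining possibility to exclude is that $c,c'$ are non-adjacent and some component $Z$ of $B_z-\rho_z$ sees both. Choose a path $\Pi$ in $Z$ whose ends see $c$ and $c'$. The set $B_z\setminus Z$ is connected and contains $J$. By Step 1, every path from $\rho_z$ to $J'$ therefore meets $\Pi$.

By the choice of $\rho_z$, no other vertex meets all paths from $\rho_z$ to $\Pi$. Hence there are two such paths sharing only $\rho_z$. Cut $\Pi$ between their ends, and move the two halves into $B_c$ and $B_{c'}$. Keep $B_z\setminus Z$ and the interiors of the two paths as the branch set of $z$. This gives $H+cc'$, a contradiction.

*Step 3.* Each component of $B_z-\rho_z$ that sees some vertex determines a unique maximal clique of $H$, containing $z$ and all the vertices it sees. Touching components determine the same clique, since each edge of $H$ lies in exactly one maximal clique. Any component of $G-\{\rho_z:z\in V(H)\}$ thus has at most three neighbors. By 4-connectivity there is no such component, and $G=H$. ∎

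*Proof of Claim 5.* We go through the Petersen family, using one observation. If two neighbors of a degree-three vertex in a member of the family are joined, then contracting that vertex into its third neighbor performs a $Y\Delta$ exchange. The result is a member with one fewer vertex. We call such a new edge *reducing*.

**1) $G_7$ is not a minor of $G$.** Claim 6 would join its degree-three vertex to a vertex of the added triangle. That vertex is then the apex of a $K_{3,3,1}$.

**2) $K_{4,4}-e$ is not a minor of $G$.** Let $e=vv'$ and apply Claim 6 at $v$. If the new edge is $vv'$, contract it. If it is $vx$, with $x$ on the same side as $v$, contract $v'x$. Either operation gives $K_{3,3,1}$.

**3) If $K_6$ is a minor, then $G=K_6$.** Otherwise the splitter theorem gives a split of $K_6$, with a degree-three vertex in a triangle. Deleting the opposite edge of this triangle gives $G_7$.

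**4) If $G_8$ is a minor, then $G$ is $Q_1$ or $Q_2$.** By 1), no reducing edge can be added to $G_8$ in a minor of $G$. Nor can we add both $v2$ and $w1$, since contracting $34$ then gives $G_7$. By symmetry, we cannot add both $v2$ and $w3$.

Apply Claim 6 at $u$. Every new edge at $u$ is reducing, so $k$ is replaced by adjacent vertices $p,q$, both joined to $u$. If $p\sim1,3$ and $q\sim2,4$, contracting $uv$ gives $K_{4,4}-e$. By symmetry we may therefore assume that $p\sim1,2$ and $q\sim3,4$.

Next apply Claim 6 at $v$. Edges to $w,p,q$ are reducing once $pq$ is contracted. The new edge is thus $v2$ or $v4$, and by symmetry we take $v2$.

Finally apply Claim 6 at $w$. After contracting $pq$, every possible new edge has been excluded above. Hence $2$ is replaced by adjacent vertices $r,s$, both joined to $w$, with $r\sim v$. There are three cases.

- If $r\sim p$ and $s\sim1,3$, contracting $\{p,q,r\}$ gives $G_8$ with the reducing edge $vk$. This is impossible.
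- If $r\sim1$ and $s\sim3,p$, the graph is $Q_2$, with rim $u,v,3,s,p,1,4,w$.
- If $r\sim3$ and $s\sim1,p$, the graph is $Q_1$, with $(h_0,\dots,h_4)=(p,q,3,r,s)$ and $(t_0,\dots,t_4)=(u,4,v,w,1)$.

Claim 7 now applies.

**5) If $G_9$ is a minor, so is $G_8$.** The only non-reducing new edge at $u_i$ is $u_iu_{i+3}$. Apply Claim 6 successively at $u_0,u_1,u_2$. If all three diagonals are added, contracting the triangle gives $K_{3,3,1}$. So a reducing edge appears, and by 2) it gives $G_8$.

**6) If the Petersen graph is a minor, so is $G_9$.** Claim 6 adds an edge, and every new edge in the Petersen graph is reducing. ∎

### C. The three exceptional graphs

Suppose that some graph with no $K_{3,3,1}$ minor is not exact, and take a minor-minimal one, $G$. By Claims 4 and 5 and the packing theorem, $G$ is $K_6$, $Q_1$ or $Q_2$.

Choose a non-integral extreme point $y$ of $P(G)$. The pair $(G,y)$ is critical, so Claim 3 supplies an orientation $D$ with properties (a)–(c). By (a), no order gives every tight cycle exactly one backward arc, since $y$ would then be integral. The sum of the tight cycles is therefore non-exact, and Claim 4 applies to $D$.

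**The graph $K_6$.** All tight cycles are directed triangles. A tournament on six vertices has at most $\binom63-3\binom22-3\binom32=8$ of these. Since $\dim\mathcal Z(K_6)=10$, this contradicts (a).

**Induced cycles of $Q_1$ and $Q_2$.** In these two graphs, every vertex has in-degree and out-degree exactly two.

In $Q_1$, let $C_h$ and $C_t$ be the five-cycles on the $h_i$ and on the $t_i$. Any other induced cycle is a triangle, or meets $C_t$ in a path of two, three or four vertices. Closing these paths shows that the other induced cycles form five families, consisting of the rotations of
$$\mathcal C_1:\ t_0h_0h_1,\qquad \mathcal C_2:\ t_0t_2h_2h_1,\qquad \mathcal C_3:\ t_0t_2h_3h_4h_0,$$
$$\mathcal C_4:\ t_0t_2t_4h_0,\qquad \mathcal C_5:\ t_0t_2t_4t_1h_1.$$

In $Q_2$, an induced cycle through $q$ contains exactly two even vertices. Up to rotation, it is a triangle, $q012$ or $q0732$. The same description holds at $r$.

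Call a vertex lying in two triangles a *hinge*. The hinges are the $h_i$ in $Q_1$, and $q,r$ in $Q_2$. The lists above give the following property.

> (†) Let $a,b$ be neighbors of a hinge $z$ in different triangles. Exactly two induced cycles contain the path $azb$, and they use different further edges at $a$ and at $b$.

Call a hinge *straight* if its two incoming arcs lie in one triangle, and *turning* otherwise.

**Claim 8.** *At a turning hinge $z$, both triangles are directed. Each path $a\to z\to b$ from one triangle to the other lies on a tight cycle.*

*Proof.* Let the two triangles contain $a\to z\to a'$ and $b'\to z\to b$. If neither is directed, every tight cycle $C$ satisfies $C_{az}=C_{zb}$, contrary to (a). So assume that $b\to b'$. Then $b$ has only one outgoing arc outside its triangle. By (†), at most one tight cycle contains $azb$. By (c) for the edge $az$, exactly one does, and the triangle $aza'$ is tight. Now exchange the roles of the two triangles. ∎

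**The graph $Q_1$.** By Claim 8, the hinges are all turning or all straight. In either case each $t_i$ has one incoming and one outgoing spoke. Thus $C_t$ is directed, and by reflection we may assume that $t_i\to t_{i+2}$. Give $i$ the sign $+$ if $h_i\to t_i\to h_{i+1}$, and the sign $-$ otherwise.

All five signs are equal. This is immediate when the hinges are straight. When they are turning, suppose that $0,1$ have signs $+,-$. The tight cycles through $t_0h_1h_2$ and $t_1h_1h_0$ must be $t_3t_0h_1h_2h_3$ and $t_4t_1h_1h_0$. These force the signs of $2,3,4$ to be $-,+,-$. The same argument applied to $3,4$ now gives $0$ the sign $-$, a contradiction.

Each family $\mathcal C_j$ covers every spoke once. For $j=1,\dots,5$, the numbers of times it covers each edge of $C_h$ and each edge of $C_t$ are
$$(1,0),\quad(1,1),\quad(2,1),\quad(0,2),\quad(0,3).$$
In each of the four remaining orientations, exactly two families are directed. By (c), all ten of their cycles are tight. Since $\omega$ is additive on sums of directed cycles, equating the totals of the two families gives the last column below.

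| Hinges | Sign | Directed families | Consequence |
|---|---|---|---|
| turning | $+$ | $\mathcal C_1,\mathcal C_4$ | $\omega(C_h)=2\omega(C_t)$ |
| turning | $-$ | $\mathcal C_1,\mathcal C_5$ | $\omega(C_h)=3\omega(C_t)$ |
| straight | $-$ | $\mathcal C_2,\mathcal C_5$ | $\omega(C_h)=2\omega(C_t)$ |
| straight | $+$ | $\mathcal C_3,\mathcal C_4$ | $\omega(C_t)=2\omega(C_h)$ |

In the first three cases $C_h$ is not tight, so $h_0h_1$ lies on only one tight cycle. In the last case $C_t$ is not tight, and the order $h_0,t_0,h_1,t_1,\dots,h_4,t_4$ gives every tight cycle exactly one backward arc. All four cases are impossible.

**The graph $Q_2$.** Suppose first that both hinges are turning. The rim is then directed. By symmetry, take $i\to i+1$ and $q\to0,2$. The tight cycle through $6\to q\to0$ must be $q0156$, so $1\to5$. The tails of the four chords are therefore consecutive, and after rotating we may take them to be $0,1,2,3$.

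The directed induced cycles through a hinge are now the four triangles and
$$q234,\qquad q0156,\qquad r345,\qquad r1267.$$
In the order $q,r,0,\dots,7$, the backward arcs are $7\to0$ and the arcs entering a hinge. Every tight cycle contains exactly one of these, which is impossible.

We may therefore assume that $q$ is straight. By symmetry, take $q\to0,4$ and $2,6\to q$, with $4\to0$ and $2\to6$. The degrees force $0\to1,7$ and $1,3\to2$. Vertex $4$ has one outgoing rim arc, and $q\to4$ must lie on two tight cycles.

- If $4\to5$, these cycles are $q456$ and $q4512$. The degrees then force $r\to5\to1\to r$, while $r\to3$ and $7\to3$. Exactly one triangle at $r$ is directed, contrary to Claim 8.
- If $4\to3$, they are $q432$ and $q4376$. Then $r\to3\to7\to r$, so $r$ is turning. If $r\to1$, Claim 8 requires $r107$ or $r1267$ to be directed. If $1\to r$, it requires $r321$ or $r3401$. These four cycles are excluded by $0\to1$, $7\to6$, $1\to2$ and $4\to3$, respectively.

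This completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2 (Lower bound)

We begin with the shuffle that motivates the bound.

**Example 1.** Let $K=7$ and $N=21$, with workers $k,a_1,b_1,a_2,b_2,a_3,b_3$. One point moves along each of the arcs
$$k\to b_i,\qquad a_i\to k,\qquad a_i\to b_i,\qquad b_j\to a_i\quad(j\ne i).$$
Every worker other than $k$ keeps one point. The leftover graph is $K_{3,3,1}$, and $|S|=15$.

The six triangles $kb_ja_i$ and the three four-cycles $a_ib_ia_jb_j$ cover each arc exactly twice. Dividing every point in half therefore gives a cycle scheme of rate
$$\tfrac12(6\cdot2+3\cdot3)=\tfrac{21}2.$$
Since $L(S)$ is an integer, $L(S)\le10$, and the order $k,b_1,b_2,a_3,b_3,a_1,a_2$ attains $10$. Theorem 2 gives the matching bound $R^*(S)\ge\frac{15}2+3=\frac{21}2$.

We now prove the general bound. Fix a scheme of rate $R$, and write
$$h(\cdot)=\tfrac1d\,H(\,\cdot\mid X,M_{11},\dots,M_{KK}).$$
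Let $M$ be the collection of off-diagonal blocks $M_{ij}$. Independence of the data gives
$$h(M)\ge|S|-R. \tag{6}$$
By (1), the blocks in a worker's row, together with $X$, determine the blocks in its column.

Let $Y_i$ consist of the off-diagonal blocks having $a_i$ or $b_i$ as an index. The row of $b_i$ determines its column, which includes $M_{a_ib_i}$. Adding the rest of the row of $a_i$ then determines all of $Y_i$. Summing the sizes of these blocks over $i$, we get
$$\sum_i h(Y_i)\ \le\ |S|-\sum_i\big(S_{ka_i}+S_{kb_i}+S_{a_ib_i}\big). \tag{7}$$

Let $E$ consist of the blocks joining two different pairs $\{a_i,b_i\}$, and let $E_i=E\cap Y_i$. Each block of $E$ lies in exactly two of the $E_i$, so Shearer's inequality [14] gives $\sum_ih(E_i)\ge2h(E)$. Hence
$$
\begin{aligned}
\sum_i h(Y_i)&\overset{(a)}{\ge}\sum_i h(E_i)+\sum_i h(Y_i\mid E)\\
&\overset{(b)}{\ge}2h(E)+h(M\mid E)\\
&=2h(M)-h(M\mid E),
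\end{aligned} \tag{8}
$$
where (a) uses the chain rule and the fact that conditioning reduces entropy, and (b) uses Shearer's inequality and the fact that the $Y_i$ cover $M$.

Finally, suppose that $E$ and all the blocks $M_{b_ia_i},M_{b_ik},M_{ka_i}$ are known. The row of each $b_i$ is then known, which determines $M_{a_ib_i}$ and $M_{kb_i}$. The row of $k$ is now known as well, and it determines the remaining blocks $M_{a_ik}$. Therefore
$$h(M\mid E)\ \le\ \sum_i\big(S_{b_ia_i}+S_{b_ik}+S_{ka_i}\big). \tag{9}$$

Combining (7)–(9) gives
$$2h(M)\le|S|-\sum_i\big(F_{a_ib_i}+F_{kb_i}\big).$$
Together with (6), this proves Theorem 2. ∎

## VII. Proof of Theorem 3

A graph with at most six vertices has no $K_{3,3,1}$ minor, so Theorem 1 covers $K\le6$. Let $K=7$.

### A. Achievability (Seven workers)

By Claim 1 and (4), it suffices to show that every non-integral extreme point $y$ of $P(K_7)$ equals
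$$y^*(F)=\sum_{i=1}^3\big(F_{a_ib_i}+F_{kb_i}\big)$$
for some labeling.

Delete edges until the restriction of $y$ forms a critical pair with a graph $G$. We use the orientation and properties (a)–(c) of Claim 3. By Section V, $G$ has a $K_{3,3,1}$ minor, which must be a spanning subgraph. Let $k$ be its apex, with in-neighbors $I$ and out-neighbors $O$.

Every induced cycle through $k$ is a triangle. By (c), each vertex of $I$ forms a tight triangle with $k$ and each of at least two vertices of $O$, and vice versa. If either set had size two, all edges between them would point from $O$ to $I$. Each such edge would then lie on only one tight cycle. Hence $|I|=|O|=3$.

The pairs that do not form a tight triangle with $k$ constitute a matching. We can therefore label $I=\{a_1,a_2,a_3\}$ and $O=\{b_1,b_2,b_3\}$ so that $kb_ja_i$ is tight whenever $i\ne j$.

A tight cycle that avoids $k$ and meets both $I$ and $O$ contains some arc $a_i\to b_i$. Every other vertex is adjacent to an end of this arc. Being induced, the cycle is one of
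$$a_ib_ia_j,\qquad a_ib_ib_j,\qquad a_ib_ia_jb_j. \tag{10}$$

Suppose that $I$ contains an edge. That edge lies on at most one cycle in (10), so by (c) the set $I$ forms a tight triangle. Applying (c) to its three edges shows that all three arcs $a_i\to b_i$ are present. No four-cycle in (10) is now induced. There are two cases.

- If $O$ contains no edge, there are at most $6+4$ tight cycles, while $\dim\mathcal Z(G)=12$.
- If $O$ contains an edge, it also forms a triangle. There are then at most $6+4+4$ tight cycles, while $\dim\mathcal Z(G)=15$.

Both contradict (a). So $I$ contains no edge, and by symmetry neither does $O$. Thus $G=K_{3,3,1}$. By (c) for the arcs $b_j\to a_i$, all three four-cycles in (10) are tight.

The functionals $y$ and $y^*$ agree on the nine tight cycles of $G$, and hence on $\mathcal Z(G)$. Each edge missing from $G$ is a diagonal of a tight four-cycle, and splits it into two triangles that are tight for $y$ in $K_7$. Both functionals equal one on these triangles. Therefore $y=y^*$, and $U(S)$ is at most the right side of (5).

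### B. Converse (Information theoretic lower bound)

Both terms on the right side of (5) are lower bounds on $R^*(S)$: the first by (2), and the second by Theorem 2 with $m=3$. Since $R^*(S)\le U(S)$, equality holds throughout. ∎

**Remark 3 (More Workers).** Cycle schemes are not optimal for every $K$. Take seven layers, indexed cyclically, each with workers $a_1,b_1,a_2,b_2,a_3,b_3$. Within a layer, a point $x_i$ moves from $a_i$ to $b_i$, and a point $x_{ji}$ moves from $b_j$ to $a_i$ for $j\ne i$. One further point moves from $a_i$ to the worker $b_i$ of the next layer. Thus $K=42$ and $N=|S|=84$.

For each layer, broadcast the six sums $x_{ji}+x_i$, the sum $x_1+x_2+x_3$, and the three points leaving the layer. Worker $a_i$ cancels $x_i$. Worker $b_j$ recovers the two points $x_i$ with $i\ne j$, and then $x_j$. Hence $R^*(S)\le70$.

On the other hand, give length $\frac12$ to the 21 arcs carrying a point $x_i$, length one to the three arcs from the last layer to the first, and length zero to all other arcs. Every directed cycle has length at least one. Hence $\nu^*(S)\le13.5$, and $U(S)\ge70.5$.

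## VIII. Conclusion

We showed that the permutation bound of [1] gives the optimal overhead of every shuffle whose leftover graph has no $K_{3,3,1}$ minor, and that no larger minor-closed class has this property. On seven workers, where the bound first fails to be tight, one additional family of entropy inequalities gives the exact overhead.

Two questions remain open. Our schemes may divide data points, and we do not know whether Theorem 1 always holds without division. Also, the smallest number of workers for which some code beats every cycle scheme lies between 8 and 42, and we have not determined it.
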